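# Combined Barrier Certificates: How Many Functions Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

A combined barrier certificate proves the safety of a dynamical system by a sequence of functions, each of which may rely on the earlier ones. Dai, Gan, Xia and Zhan introduced this notion for two functions. In this paper we ask how many functions are needed when their degree is unrestricted.

On a compact domain with a closed unsafe set, one function can replace any number of them if all comparison functions have negative slope at zero. For the comparison function $\theta^2$ there is no bound, even in the plane. For a class of planar polynomial systems with one initial state, we determine the least number of functions to within one, in terms of a game on linear equations over $\mathbb F_2$.

We then show that, for every $k\ge2$, some such system has a polynomial certificate with $k$ functions and no analytic one with fewer. Another, explicit, system has no analytic combined certificate of any length, although three polynomials that rely on one another prove it safe. These two lower bounds apply to every proof that accumulates analytic inequalities in the state variables, each invariant relative to earlier ones, whatever rule establishes that invariance. Finally, analytic vector barrier certificates with continuous comparison matrices also form a strict hierarchy in the plane.

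**Keywords:** barrier certificate, differential cut, safety verification, deductive power, sum of squares

## 1. Introduction

Hybrid systems model software that controls a physical process. Their differential equations can seldom be solved, so deductive verification looks for an invariant that contains the initial states and avoids the unsafe ones. The search starts from a template, which fixes how many functions describe the invariant and what their degrees are. When it fails, one has to know which of the two to increase.

Several kinds of template are in use. Prajna and Jadbabaie [2] introduced barrier certificates with the condition $\mathcal L_f\varphi\le0$, which Kong et al. [3] weakened to $\mathcal L_f\varphi\le\alpha\varphi$. Dai et al. [1] allowed a general comparison function, $\mathcal L_f\varphi\le\psi(\varphi)$. They also combined two functions, gave an example where this helps at a fixed degree bound, and proposed combining more. Their combination is a form of the differential cut of Platzer and Clarke [4], which the generator Pegasus [6] applies repeatedly. Sogokon et al. [7] introduced vector barrier certificates, whose components may all depend on one another; see [8, 9] for recent developments.

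What is known about the power of these methods falls into two groups. On the side of separations, Platzer [5] proved that differential cuts add power to differential induction, vector certificates were separated from scalar polynomial ones in [7], and rules for checking a given invariant were compared in [10]. On the side of completeness, invariance of semi-algebraic sets is decidable [11] and axiomatizable [12], and one barrier function suffices for robustly safe systems under boundedness assumptions [13].

There is also a geometric reason to expect that few functions are enough. By the Bröcker–Scheiderer theorem [14], any finite conjunction of non-strict polynomial inequalities in the plane is equivalent to a conjunction of three.

In this paper we show that barrier certificates obey no such bound, and we identify the cause. We first note that, on compact domains with closed unsafe sets, the comparison functions singled out in [1] gain no deductive power from combination (Theorem 1). We then study a class of planar systems for which a parity condition is the only obstruction to a combined certificate (Theorems 2 and 3). This gives a system that needs mutual dependence between its functions (Theorem 4), and for each $k\ge2$ a system that needs exactly $k$ functions (Theorem 5). A different argument gives the corresponding hierarchy for vector certificates (Theorem 6).

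The separation in [5] rests on the limits of one rule, differential induction. Theorems 4 and 5 remain true with an oracle for the invariance of any single analytic inequality in the state variables.

Section 2 fixes notation. Section 3 derives the parity condition, and Section 4 constructs certificates from its solutions. Section 5 presents the separating systems, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Basic notions

A *safety problem* consists of a continuous dynamical system (CDS) $\dot{\mathbf x}=f(\mathbf x)$ with polynomial $f$, a domain $D\subseteq\mathbb R^n$, an initial set $\Xi_0\subseteq D$ and an unsafe set $S^u\subseteq D$. It is *safe* if no trajectory segment in $D$ leads from $\Xi_0$ to $S^u$. A set $B$ is *invariant relative to* $A$ if every trajectory segment that lies in $A$ and starts in $B$ stays in $B$.

We write $\mathcal L_f\varphi=\nabla\varphi\cdot f$ and, in the plane, $\nabla^\perp H=(\partial_yH,-\partial_xH)$. "Analytic" means real analytic on $\mathbb R^n$, and SOS means a sum of squares of polynomials.

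### 2.2 Barrier certificates

A *comparison function* is a $C^1$ function $\psi:\mathbb R\to\mathbb R$ with $\psi(0)\le0$. This includes every $\psi$ allowed in [1].

**Definition 1.** A *combined barrier certificate of length $k$* consists of analytic functions $\varphi_1,\dots,\varphi_k$ such that, for some comparison functions $\psi_i$ and SOS polynomials $\delta_{ij}$,

$$\varphi_i\le0\quad\text{on }\Xi_0,\tag{1}$$

$$\mathcal L_f\varphi_i\le\psi_i(\varphi_i)+\sum_{j<i}\delta_{ij}\varphi_j\quad\text{on }D,\tag{2}$$

$$\varphi_k>0\quad\text{on }S^u.\tag{3}$$

The cases $k=1,2$ are those of [1].

**Definition 2.** A *vector barrier certificate* is an analytic map $\Phi=(\varphi_1,\dots,\varphi_k)$ that satisfies (1), has a positive component at each point of $S^u$, and satisfies $\mathcal L_f\Phi\le M(\mathbf x)\Phi$ on $D$. Here $M$ is a continuous matrix function with nonnegative off-diagonal entries.

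This contains the constant-matrix certificates of [7]. It also contains Definition 1, because $\psi(\theta)\le\theta\int_0^1\psi'(t\theta)\,dt$. On any trajectory segment in $D$, the function $\Theta=\sum_i\max(\varphi_i,0)^2$ satisfies $\dot\Theta\le C\Theta$ for some constant $C$. Hence $\{\Phi\le0\}$ is invariant relative to $D$, and the problem is safe.

Our lower bounds for Definition 1 hold for a much more liberal notion. An *atom* is a set $\{\varphi\le0\}$ or $\{\varphi<0\}$ with $\varphi$ analytic.

**Definition 3.** A *cut proof of depth $k$* is a sequence $A_0=D$, $A_j=A_{j-1}\cap B_j$ $(1\le j\le k)$ with $A_k\cap S^u=\emptyset$. Each $B_j$ contains $\Xi_0$ and is built by finite unions and intersections from atoms, each of which is invariant relative to $A_{j-1}$.

A combined certificate of length $k$ gives a cut proof of depth $k$, with $B_j=\{\varphi_j\le0\}$. In a cut proof the atoms involve only the state variables, but their invariance may be established by any means.

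## 3. Revisiting Combined Barrier Certificates

### 3.1 Comparison functions of negative slope

The family proposed in [1, Lemma 1] is $\alpha\theta+\beta\theta^2$ with $\alpha<0$. A standard Lyapunov argument for cascades shows that, in the compact case, combining such certificates can only save degree.

**Theorem 1.** *Let $D$ be compact and $S^u$ closed. Suppose there is a combined barrier certificate with $\psi_i'(0)<0$ for all $i$. Then for every $\alpha\in\mathbb R$ there is a polynomial certificate of length one with $\psi(\theta)=\alpha\theta+\beta\theta^2$ for some $\beta$.*

*Proof.* Choose $a,\theta_0,N>0$ with $\psi_i(\theta)\le-a\theta$ on $[0,\theta_0]$ and $\delta_{ij}\le N$ on $D$. Put
$$\lambda=\min\{1,a/(kN)\},\qquad y_i=\lambda^i\max(\varphi_i,0),\qquad \Theta=\sum_iy_i^2.$$
Then $\Theta$ is $C^1$, and at points of $D$ where all $\varphi_i\le\theta_0$,
$$\mathcal L_f\Theta\le-2a\Theta+2N\lambda\sum_{j<i}y_iy_j\le-a\Theta.$$

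So, for small $c>0$, the function $\Theta-c$ equals $-c$ on $\Xi_0$, is positive on $S^u$, and has negative Lie derivative at its zeros in $D$. By compactness, a polynomial $\varphi$ close to it in $C^1(D)$ has the same three sign properties. Then $\mathcal L_f\varphi-\alpha\varphi$ is negative near the zeros of $\varphi$ in $D$, and hence at most $\beta\varphi^2$ on $D$ for large $\beta$. ∎

We therefore turn to the borderline function $\psi(\theta)=\theta^2$.

### 3.2 A class of planar CDSs

Let $D\subset\mathbb R^2$ be a closed disc and $V$ a nonempty finite set of interior points, called *vertices*. Let $d$ be the distance to $V$, and put
$$Q(X,Y)=6X^2Y^2-X^4-Y^4=-\operatorname{Re}(X+\mathrm iY)^4.$$

**Definition 4.** A smooth function $H$ on $D$ is *admissible* if:

- **(A1)** $H<0$ on $\partial D$;
- **(A2)** its zero set $Z$ in $D$ is connected, and $\nabla H\ne0$ on $Z\setminus V$;
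- **(A3)** at each vertex there are affine coordinates $(X,Y)$, centred there, in which $H=Q+O(d^5)$.

The components of $D\setminus Z$ are the *faces*. A face is *positive* if $H>0$ on it. The closures of two positive faces can meet only in $V$.

In polar coordinates for $(X,Y)$, the function $H/r^4$ is smooth and equals $-\cos4\vartheta$ at $r=0$. So near a vertex, $Z$ consists of eight arcs tangent to the directions $\pi/8+j\pi/4$. They bound four positive sectors around the *diagonal rays* $X=\pm Y$, and four negative sectors around the *axial rays* $XY=0$. A face *occupies* a ray if it contains the corresponding sector. One face may occupy several rays at the same vertex. Near $V$, $|\nabla H|$ is comparable to $d^3$.

For an admissible polynomial $H$ we consider the CDS given by

$$f=w\,g,\qquad g=\nabla^\perp H-H^3\nabla H,\qquad w=\prod_{v\in V}|\mathbf x-v|^2.\tag{4}$$

On $D$, $w$ is comparable to $d^2$, and $|f|=O(d^5)$. The next lemma says that trajectories spiral onto the boundary of each face. A *tail* of a trajectory is its part after some time.

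**Lemma 1.** *Let $\gamma$ be a trajectory of (4) that starts in a face $F$, at a point where $|H|$ is small enough. Then $\gamma$ stays in $F$, and each tail of $\gamma$ meets each straight segment $(z,z']\subset F$ with $z\in Z$.*

*Proof.* As $w>0$ on $F$, we may work with $g$ instead of $f$. Choose $h>0$ such that $\{|H|\le h\}$ misses $\partial D$ and contains no critical point of $H$ outside $V$. Let $R=F\cap\{|H|\le h\}$.

The gradient lines of $H$ identify $R$ with $\Gamma\times(0,h]$, where $\Gamma=F\cap\{|H|=h\}$ is a finite union of circles. Since $Z$ is compact and connected, each component of its complement in the sphere is an open topological disc, which has one end. So $\Gamma$ is one circle and $R$ is an annulus. Its angular coordinate, the projection onto $\Gamma$, is constant on gradient lines and therefore strictly monotone along $g$.

Let $\gamma$ start in $R$. As $\dot H=-H^3|\nabla H|^2$, it stays in $R$ for all time and its limit set lies in $Z$.

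We claim that $\gamma$ does not converge to a vertex. Near a vertex, $K=\operatorname{Im}(X+\mathrm iY)^4$ satisfies
$$\mathcal L_gK=c_0(X^2+Y^2)^3+O(d^7),\qquad c_0\ne0.$$
Convergence would thus give $\int^\infty d^6\,dt<\infty$, and so $\int^\infty|\nabla H|^2dt<\infty$. This is impossible, because $\frac{d}{dt}H^{-2}=2|\nabla H|^2$ and $H\to0$.

The limit set is connected and invariant, so it contains an arc of $Z\setminus V$. Take a point $p\ne z$ on this arc. Let $\tau\subset R$ be a piece of the gradient line ending at $p$, short enough to miss $(z,z']$. The field $g$ is transversal to that line at $p$, so $\gamma$ crosses $\tau$ at times $t_1<t_2<\cdots\to\infty$.

Close the arc $\gamma[t_n,t_{n+1}]$ by a piece of $\tau$. By monotonicity of the angular coordinate, this loop has nonzero winding number in $R$. The maximum of $|H|$ on it tends to zero. Hence for large $n$ it separates $z'$ from $Z$ and meets $(z,z']$. The intersection lies on $\gamma$. ∎

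For each face $F$ we fix one such trajectory $\gamma_F$.

### 3.3 A parity condition

A face $F$ *survives* in a set $A$ if $A$ contains a tail of $\gamma_F$. Suppose that it does, and let $B$ be an atom that is invariant relative to $A$. Then some tail of $\gamma_F$ is either contained in $B$ or disjoint from $B$. We put $s_B(F)=1$ in the first case and $s_B(F)=-1$ in the second.

**Lemma 2.** *For each vertex $v$ there is a sign $e_v$, depending on $B$, such that $s_B(F)s_B(F')=e_v$ whenever faces $F,F'$ that survive in $A$ occupy opposite rays at $v$. The two faces may coincide.*

*Proof.* Let $\varphi$ define $B$. If $\varphi\equiv0$, take $e_v=1$. Otherwise let $P$ be the lowest nonzero homogeneous part of $\varphi$ at $v$, of degree $m\ge0$, and put $e_v=(-1)^m$.

Choose a direction $u$ close to the ray occupied by $F$, with $P(u)\ne0$. For small $\varepsilon$, the segments $(v,v+\varepsilon u]$ and $(v,v-\varepsilon u]$ lie in $F$ and $F'$, and on them $\varphi$ has the signs of $P(u)$ and $P(-u)$. By Lemma 1, $s_B(F)=-\operatorname{sgn}P(u)$ and $s_B(F')=-\operatorname{sgn}P(-u)$. ∎

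The sign relation used here is that of a four-element *fan* in real algebraic geometry [14]. The dynamics adds a link between all sectors of a face, which holds only while that face survives.

We now specify the safety problems. Fix a positive face $F_0$ and a nonempty set $\mathcal U$ of other positive faces. Let $\Xi_0=\{\gamma_{F_0}(0)\}$. For each $F\in\mathcal U$, take a closed disc in $D\setminus V$ that is centred on $\partial F$ and misses the closures of the other positive faces. Let $S^u$ be the union of these discs. We call this problem for (4) $\mathcal P(H,F_0,\mathcal U)$. It is safe, since $\gamma_{F_0}$ stays in $F_0$.

**Definition 5.** Let $\mathcal A$ be a set of positive faces containing $F_0$. A *signing* of $\mathcal A$ is a map $s:\mathcal A\to\{\pm1\}$ with $s(F_0)=1$ and

$$s(G_1)s(G_2)s(G_3)s(G_4)=1\tag{5}$$

at every vertex whose diagonal rays are occupied by faces $G_1,\dots,G_4$, with repetitions, that all belong to $\mathcal A$.

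A *move* replaces $\mathcal A$ by $s^{-1}(1)$ for one signing $s$. A *round* replaces $\mathcal A$ by the intersection $T(\mathcal A)$ of all these sets. Starting from the set of all positive faces, let $\nu$ be the least number of moves, and $\rho$ the least number of rounds, that remove every face of $\mathcal U$. Either may be infinite.

A signing restricts to a signing of any subset containing $F_0$. Hence $T$ is monotone, and a round can be carried out by finitely many moves. It follows that $\rho\le\nu$, and that both are finite or both are infinite.

**Theorem 2.** *Every cut proof for $\mathcal P(H,F_0,\mathcal U)$ has depth at least $\rho$. Every combined barrier certificate for it has length at least $\nu$.*

*Proof.* Given a cut proof of depth $k$, let $\mathcal S_j$ be the set of positive faces that survive in $A_j$. All faces survive in $A_0$. By induction on $j$, the whole of $\gamma_{F_0}$ lies in $A_j$.

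For each atom $B$ of $B_j$, Lemma 2 shows that $F\mapsto s_B(F)s_B(F_0)$ is a signing of $\mathcal S_{j-1}$. If all these signings equal $1$ at $F$, then $\gamma_F$ eventually lies in exactly the same atoms as $\gamma_{F_0}$, and hence in $B_j$. Therefore

$$\mathcal S_j\supseteq T(\mathcal S_{j-1}).\tag{6}$$

If $B_j$ is a single atom, then $\mathcal S_j$ arises from $\mathcal S_{j-1}$ by a move.

Finally, for $F\in\mathcal U$, Lemma 1 shows that every tail of $\gamma_F$ meets $S^u$. So $\mathcal S_k\cap\mathcal U=\emptyset$, which gives both bounds. ∎

## 4. Discovering Combined Barrier Certificates from Signings

In this section we prove a converse to Theorem 2. We use the following form of the Weierstrass theorem.

**(W)** *Let $u$ be smooth on $D$, and let $r\ge1$ be an integer and $\eta>0$. There is a polynomial $p$ with the same Taylor polynomials of order $r$ as $u$ at all vertices, such that $|p-u|\le\eta d^r$ and $|\nabla(p-u)|\le\eta d^{r-1}$ on $D$.*

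To see this, approximate $u$ in $C^r(D)$, correct the small errors in the Taylor coefficients by Hermite interpolation, and apply Taylor's formula at the nearest vertex.

A polynomial is *adapted* if, at every vertex, its lowest homogeneous part is a nonzero multiple of $1$, $X$, $Y$ or $XY$.

**Lemma 3.** *For every signing $s$ of $\mathcal A$ there is an adapted polynomial $\varphi$ with $s(F)\varphi<0$ on $\overline F\setminus V$ for all $F\in\mathcal A$. If $s^{-1}(1)\cap\mathcal U=\emptyset$, one can also require $\varphi>0$ on $S^u$.*

*Proof.* At a vertex, give the sign $-s(F)$ to each quadrant whose diagonal ray is occupied by a face $F\in\mathcal A$. If all four quadrants receive a sign, the product of the signs is $1$ by (5). Otherwise choose the missing signs to make it $1$. The eight patterns with product $1$ are those of $\pm1,\pm X,\pm Y,\pm XY$, so one of these monomials has the required signs near the vertex.

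The sets $\overline F\setminus V$ are pairwise disjoint and closed in $D\setminus V$. Under the extra hypothesis, $S^u$ misses those with $s(F)=1$. A partition of unity therefore gives a smooth function $u$ that equals the chosen monomials near $V$ and has all the required strict signs. On the sets concerned, $|u|\ge cd^2$ for some $c>0$. Apply (W) with $r=2$ and $\eta<c$. ∎

**Lemma 4.** *Let $\varphi$ be adapted, and let $\chi_1=-H,\chi_2,\dots,\chi_l$ be polynomials. Suppose that $\varphi\ne0$ at every point of $D\setminus V$ where all $\chi_j\le0$. Then there are $\beta>0$ and SOS polynomials $\delta_j$ such that the field (4) satisfies*
$$\mathcal L_f\varphi\le\beta\varphi^2+\sum_j\delta_j\chi_j\quad\text{on }D.$$

*Proof.* At a vertex, the product of $\varphi$ with one of $XY,Y,X,1$ equals $c_1XY+O(d^3)$ with $c_1\ne0$. So $b\varphi^2\ge6X^2Y^2-O(d^5)$ near each vertex, for a large constant $b$. Hence
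$$b\varphi^2+\chi_1\ge X^4+Y^4-O(d^5)\quad\text{near }V.$$

The function $E=\varphi^2+\sum_j\max(\chi_j,0)\chi_j$ is continuous, nonnegative, and positive on $D\setminus V$. By compactness there are $N,c>0$ with
$$b\varphi^2+\chi_1+Nw^2E\ge2cd^4\quad\text{on }D.$$

Approximate each $\sqrt{\max(\chi_j,0)}$ uniformly on $D$ by a polynomial $q_j$. Since $w^2=O(d^4)$, close enough approximations give
$$(b+Nw^2)\varphi^2+\chi_1+N\sum_j(wq_j)^2\chi_j\ge cd^4\quad\text{on }D.$$
As $|\mathcal L_f\varphi|=O(d^5)$ and $w$ is bounded on $D$, a large multiple of this inequality proves the lemma. ∎

**Theorem 3.** *If $\nu<\infty$, then $\mathcal P(H,F_0,\mathcal U)$ has a polynomial combined barrier certificate of length $\nu+1$ with all $\psi_i(\theta)=\theta^2$. It also has a cut proof of depth $\rho+1$.*

*Proof.* Put $\varphi_1=-H$. Then $\mathcal L_f\varphi_1=wH^3|\nabla H|^2\le\beta_1\varphi_1^2$ on $D$ for some $\beta_1>0$.

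Let signings $s_1,\dots,s_\nu$ give moves $\mathcal A_0\supseteq\dots\supseteq\mathcal A_\nu$ that remove $\mathcal U$. Let $\varphi_{j+1}$ be the polynomial of Lemma 3 for $s_j$, the last one being positive on $S^u$. All these functions are negative on $F_0$, so (1) and (3) hold. By induction on $j$,
$$\{\mathbf x\in D\setminus V:\varphi_1\le0,\dots,\varphi_j\le0\}=\bigcup_{F\in\mathcal A_{j-1}}\overline F\setminus V,$$
and $\varphi_{j+1}$ has no zero on this set. Lemma 4 gives (2) with $\psi_i(\theta)=\beta_i\theta^2$. Replacing $\varphi_i$ by $\beta_i\varphi_i$, and rescaling the $\delta_{ij}$, turns $\psi_i$ into $\theta^2$.

For the cut proof, start with the cut $-H\le0$. For each round, intersect the atoms $\{\varphi\le0\}$ that Lemma 3 provides for all signings of the current set. By Lemma 4, each of them is invariant relative to the earlier cuts. ∎

**Corollary 1.** *The problem $\mathcal P(H,F_0,\mathcal U)$ has a combined barrier certificate if and only if it has a cut proof, and this happens exactly when $\rho<\infty$. In that case the least length is $\nu$ or $\nu+1$, and the least depth is $\rho$ or $\rho+1$.*

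**Remark 1.** The equations (5) are linear over $\mathbb F_2$. Once it is known which face occupies which ray, $\rho$ is computed by repeated Gaussian elimination.

## 5. Separation Results

### 5.1 A system for which no length suffices

Let $D$ be the disc of radius $6$ about the origin, let $V=\{0\}$, and let

$$H=6x^2y^2-x^4-y^4-4(x+y)(x^2+y^2)^2-(x^2+y^2)^3.\tag{7}$$

**Theorem 4.** *Consider (4) with $H$ as in (7) and $S^u=D\cap\{x\le-1\}$. Let $\Xi_0$ be one point of the first quadrant at which $H$ is positive and small enough. Then $(-H,-x,-y)$ is a vector barrier certificate with a polynomial matrix. There is no cut proof of any depth, and hence no combined barrier certificate of any length.*

*Proof.* In polar coordinates,
$$H=-r^4(r^2-br+\cos4\vartheta),\qquad b=-4\sqrt2\cos(\vartheta-\pi/4).$$
Condition (A3) is clear, and (A1) follows from $36-24\sqrt2-1>0$.

Wherever $\cos4\vartheta\ge0$, we have $|b|\ge4\sqrt2\cos(3\pi/8)>2$. So the quadratic factor always has two simple real roots $r_-<r_+$, and $r_+(\vartheta+\pi)=-r_-(\vartheta)$. Thus $Z$ is the image of the closed curve $r_+(\vartheta)(\cos\vartheta,\sin\vartheta)$, which passes through the origin at $\vartheta=\pi/8$. This proves (A2).

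On each ray from the origin, $H>0$ exactly when $\max(0,r_-)<r<r_+$. This interval is empty exactly when $|\vartheta|\le\pi/8$ or $|\vartheta-\pi/2|\le\pi/8$. So there are two positive faces: $F_0$, lying over $(\pi/8,3\pi/8)$, and $F_1$, lying over $(5\pi/8,15\pi/8)$.

The face $F_1$ occupies three diagonal rays, so (5) reads $s(F_0)s(F_1)^3=1$. No round removes $F_1$, and $\rho=\infty$ for $\mathcal U=\{F_1\}$. The set $S^u$ contains a small disc about the point of $\partial F_1$ with $\vartheta=5\pi/4$ and $r=3+2\sqrt2$. By Theorem 2 there is no cut proof.

On the other hand, $H<0$ on the two positive half-axes. So Lemma 4 applies to $\varphi=-x$ with $(\chi_1,\chi_2)=(-H,-y)$, and to $\varphi=-y$ with $(\chi_1,\chi_2)=(-H,-x)$. Together with $\mathcal L_f(-H)\le\beta_1H^2$, this gives the matrix, with diagonal entries $\beta_i\varphi_i$. The sign conditions on $\Xi_0$ and $S^u$ are clear. ∎

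### 5.2 Systems that need a prescribed length

We first show that every smooth configuration of faces is realized by a polynomial. The proof uses the deformation vector field of Kuo [15].

**Lemma 5.** *For every admissible smooth $H_0$ there is an admissible polynomial $H$ with the same vertices and local coordinates, together with a bijection between their faces that preserves signs and occupied rays.*

*Proof.* Choose $c>0$ such that $\{|H_0|\le c\}$ misses $\partial D$ and $|\nabla H_0|\ge cd^3$ on this set. Take $H$ from (W) with $r=4$ and $\eta$ small, and put $H_t=H_0+t(H-H_0)$ for $0\le t\le1$. We may assume that $|H-H_0|\le c/4$ on $D$ and that $|\nabla H_t|\ge cd^3/2$ on $\{|H_0|\le c\}$.

Let $\kappa$ be a smooth cutoff, equal to $1$ on $\{|H_0|\le c/2\}$ and supported in $\{|H_0|<c\}$. On $D\setminus V$ consider
$$\xi_t=-\kappa\,(H-H_0)\,\frac{\nabla H_t}{|\nabla H_t|^2}.$$
Since $|\xi_t|=O(\eta d)$, its flow never reaches $V$. The time-one map extends to a homeomorphism $\Psi$ of $D$ that moves each point by $O(\eta d)$.

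Along the flow, $\frac d{dt}H_t=(1-\kappa)(H-H_0)$, which vanishes whenever $|H_t|\le c/4$. So $H\circ\Psi$ and $H_0$ have the same sign everywhere. Hence $H$ is admissible and $\Psi$ maps faces to faces. For small $\eta$, a point of a ray near a vertex stays in a narrow cone around that ray, so occupied rays are preserved. ∎

**Theorem 5.** *For every $k\ge2$ there is a planar safety problem, with $D$ and $S^u$ closed discs and $\Xi_0$ a point, such that:*

1. *it has a polynomial combined barrier certificate of length $k$ with all $\psi_i(\theta)=\theta^2$;*
2. *it has no cut proof of depth less than $k$, and hence no shorter combined barrier certificate.*

*Proof.* Let $m=k-1$ and $v_i=(2i,0)$ for $0\le i\le m$. At $v_i$ use the coordinates $X=y+(x-2i)$ and $Y=y-(x-2i)$. The diagonal rays then point north, south, east and west, and the axial rays have slopes $\pm1$. Let $G$ be the union of the following segments (Fig. 1):

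- $[-1,2m+1]\times\{0\}$ and $[0,2m]\times\{1\}$;
- $\{2i\}\times[-1,1]$ for $0\le i\le m$;
- the segment from $(2i-1,0)$ to $(2i,-1)$ for $1\le i\le m$.

```
    +-------+-------+-------+
    |   I   |       |       |
 ---o-------o-------o-------o---
    |     \ |     \ |     \ |
    |  O   \|      \|      \|
```
*Figure 1. The graph $G$ for $m=3$. The vertices $v_0,\dots,v_3$ are marked `o`.*

Each component of $G\setminus V$ is a tree with some endpoints removed. Thicken these components to thin, simply connected open regions whose closures meet only in $V$. Let their boundaries be smooth away from $V$, and near each vertex let the regions coincide with the four sectors of $\{Q>0\}$.

Each region has a connected boundary that contains a vertex, and the boundary of the upper region contains all vertices. So the union $Z_0$ of the boundaries is connected. On a large disc $D$, use a partition of unity to patch together $Q$ near the vertices, the signed distance to $Z_0$ near its other points, and the constants $\pm1$ elsewhere. Along $Z_0\setminus V$ the gradients of the local pieces all point into the regions. The result is therefore admissible, with the regions as its positive faces. Lemma 5 replaces it by a polynomial $H$.

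Let $F_0$ be the upper face. For $1\le i\le m+1$, let $F_i$ be the face occupying the east ray at $v_{i-1}$. Let $F'$ and $F''$ be the two remaining positive faces. The diagonal rays are occupied as follows.

| vertex | north | east | west | south |
|---|---|---|---|---|
| $v_0$ | $F_0$ | $F_1$ | $F'$ | $F''$ |
| $v_i$, $1\le i\le m$ | $F_0$ | $F_{i+1}$ | $F_i$ | $F_i$ |

We take the problem $\mathcal P(H,F_0,\{F_m\})$. For $i\ge1$, equation (5) at $v_i$ forces $s(F_{i+1})=1$ as long as $F_i$ is present. It says nothing about the sign of $F_i$.

*Upper bound.* The signing that equals $-1$ exactly on $F_1$ and $F'$ is a legal first move. After it, $F_2,\dots,F_m$ can be removed in this order, one in each move. So $\nu\le m$, and Theorem 3 gives a certificate of length at most $k$.

*Lower bound.* The first cut also has to respect the negative faces. Let $O$ be the outer face, and let $I$ be the negative face that comes from the rectangle $(0,2)\times(0,1)$. Consider any atom $B$ of the first cut. All faces survive in $A_0$, so Lemma 2 applies to all of them.

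- At $v_0$, the north-west and south-east rays are both occupied by $O$. Hence $e_{v_0}=1$.
- The north-east and south-west rays at $v_0$ then give $s_B(I)=s_B(O)$.
- At $v_1$, the north-west and south-east rays are occupied by $I$ and $O$. Hence $e_{v_1}=1$.
- The north and south rays at $v_1$ then give $s_B(F_1)=s_B(F_0)$.

As in the proof of Theorem 2, $F_1$ survives in $A_1$. By (6), so do $F_2,\dots,F_m$. Applying (6) repeatedly, we find that $F_0,F_j,\dots,F_m$ survive in $A_j$ for $1\le j\le m$. So $A_j$ meets $S^u$ for all $j\le m$, and the depth is at least $m+1=k$. ∎

**Remark 2.** Case distinctions do not help in Theorems 4 and 5. The initial set is a single point. Cut proofs for finitely many parts of $S^u$ can be intersected into one cut proof, whose depth is the largest of their depths.

### 5.3 Vector barrier certificates

After Theorem 4, one might hope that mutual dependence brings back a bound on the number of functions. It does not.

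**Theorem 6.** *For every $k\ge2$ there is a planar safety problem, with $D$ a closed disc, $\Xi_0$ compact and semi-algebraic, and $S^u$ finite, such that:*

1. *it has a polynomial vector barrier certificate with $k$ components and a diagonal polynomial matrix;*
2. *it has no vector barrier certificate, in the sense of Definition 2, with fewer components.*

*Proof.* Let $m=2^k$, and choose distinct reals $x_{ij}$ for $0\le i<j<m$. By Hermite interpolation there are polynomials $q_0,\dots,q_{m-1}$ such that, at each $x_{ij}$,
$$q_i=q_j=0,\qquad q_i'=-1,\qquad q_j'=1,\qquad q_l=-1\quad(l\ne i,j).$$
Put $h_l=y-q_l(x)$, $C_l=\{h_l=0\}$ and $f=\nabla^\perp\prod_lh_l$. Then $\mathcal L_fh_l$ is a polynomial multiple of $h_l$, so each curve $C_l$ is invariant. Let $D$ contain all the points $v_{ij}=(x_{ij},0)$ in its interior, and let $\Xi_0=D\cap\bigcap_l\{h_l\ge0\}$.

Near $v_{ij}$, with $\xi=x-x_{ij}$, the linear part of $f$ is $(2y,2\xi)$. Hence
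$$\dot\xi=-2\xi+O(\xi^2)\ \text{ on }C_i,\qquad\dot\xi=2\xi+O(\xi^2)\ \text{ on }C_j.$$
For small $\varepsilon$, let $\sigma^-\subset C_i$ and $\sigma^+\subset C_j$ be the arcs $-\varepsilon\le\xi<0$. Then $\sigma^-\subset\Xi_0$. Every point of $\sigma^+$ flows within $D$ to its endpoint $u_{ij}$, where $h_i<0$, $h_j=0$ and all other $h_l>0$. Let $S^u$ be the set of all $u_{ij}$.

*Upper bound.* For $1\le b\le k$, let $-\varphi_b$ be the product of those $h_l$ for which the $b$-th binary digit of $l$ is $0$. Then $\varphi_b\le0$ on $\Xi_0$, and $\mathcal L_f\varphi_b$ is a polynomial multiple of $\varphi_b$. If $i<j$, there is a position $b$ where $i$ has digit $0$ and $j$ has digit $1$. For this $b$ we have $\varphi_b(u_{ij})>0$.

*Lower bound.* Suppose that $\Phi$ is a certificate with fewer than $k$ components, and let $M$ be its matrix. By the pigeonhole principle there are $i<j$ such that the same components vanish identically on $C_i$ and on $C_j$. Let $J$ index the other components that vanish at $v=v_{ij}$. Since $v\in\Xi_0$, all components outside $J$ are nonpositive on $C_i\cup C_j$ near $v$.

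For $b\in J$, the restriction of $\varphi_b$ to either curve has a zero of finite order $n\ge1$ at $v$, where $n$ may depend on the curve. So the ratio $\mathcal L_f\varphi_b/\varphi_b$ tends to $-2n$ along $\sigma^-$ and to $2n$ along $\sigma^+$.

No point of $\sigma^+$ lies in the invariant set $\{\Phi\le0\}$. Hence the set $P\subseteq J$ of components that are positive on $\sigma^+$ near $v$ is nonempty, and the rest of $J$ is negative there. Write $M_P$ for the principal submatrix indexed by $P$. Dropping nonpositive terms from $M\Phi$ gives
$$M_P\Phi_P\ge\mathcal L_f\Phi_P\ge\Phi_P>0\quad\text{on }\sigma^+\text{ near }v.$$
On $\sigma^-$ near $v$, the vector $z=-\Phi_J$ is positive and $M_Jz\le\mathcal L_fz\le-z$. Dropping nonnegative terms gives $M_Pz_P\le-z_P$.

Let $\mu$ denote the largest real part of an eigenvalue. For a matrix $N$ with nonnegative off-diagonal entries and a positive vector $u$, the inequality $Nu\ge\lambda u$ implies $\mu(N)\ge\lambda$, and $Nu\le\lambda u$ implies $\mu(N)\le\lambda$. These are the Perron–Frobenius bounds [16, §8.1], applied after adding a multiple of the identity. So $\mu(M_P)\ge1$ on $\sigma^+$ and $\mu(M_P)\le-1$ on $\sigma^-$, arbitrarily close to $v$. This contradicts the continuity of $M$. ∎

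## 6. Concluding Remarks

We have shown the following.

- On a compact domain with a closed unsafe set, a combined certificate whose comparison functions have negative slope at zero can be replaced by one polynomial.
- For the planar problems $\mathcal P(H,F_0,\mathcal U)$, a parity condition decides whether a combined certificate exists, and determines its least length to within one.
- In the plane, every additional function increases the power of combined certificates. All lengths together still miss a problem that has a vector certificate with three components.
- Every additional component increases the power of analytic vector certificates with continuous matrices, again in the plane.

So raising the degree of a template cannot in general replace adding functions. The separating systems are specially constructed, and we make no claim that they are typical.

Two questions remain open. The degrees of the vector fields in Theorems 5 and 6 are allowed to grow with $k$, and we do not know whether, in the plane, the least length of a certificate is bounded in terms of the degree of the field. One may also let each cut use a block of $r$ inequalities that are invariant only jointly, and ask how large $r$ must be in dimension $n$.
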